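\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand*{\MM}{\mathfrak{M}}
\newcommand*{\NN}{\mathfrak{N}}
\newcommand*{\fA}{\mathfrak{A}}
\newcommand*{\fB}{\mathfrak{B}}
\newcommand*{\fC}{\mathfrak{C}}
\newcommand*{\fS}{\mathfrak{S}}
\newcommand*{\FO}{\mathrm{FO}}
\newcommand*{\tw}{\mathrm{tower}}
\newcommand*{\val}{\mathrm{val}}
\newcommand*{\f}[1]{\mathsf{#1}}

\title{Description Complexity under Bounded Quantifier Rank:\\ The Price of One Quantifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bounding the quantifier rank of a first-order description of a model can be viewed as lossy compression. For unary models, a rank bound at most doubles the length of the description, up to an additive constant. We show that over a fixed vocabulary with binary relations, lowering the rank by one can have a non-elementary cost. For every large $d$ we construct a finite model that is defined, among the models of its size, by a sentence of rank $d+1$ and size $O(d)$. It can also be defined with rank $d$, but this takes size at least a tower of twos of height $d-O(1)$. The height is optimal up to an additive $\log^* d+O(1)$, and the same gap holds between sentences equivalent on all finite models. For models of size $n$ over this vocabulary and $2\log^* n+O(1)\le d\le n^{1/2-\varepsilon}$, the worst-case length of a rank-$d$ description is $n^{\Theta(d)}$. Thus Hintikka sentences are optimal up to the constant in the exponent, although lossless descriptions have size $O(n^2)$. Two further constructions show that a superpolynomial cost can survive multiplying the rank by $2-\varepsilon$, and that a non-elementary cost can survive any elementary increase of the rank.
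\end{abstract}

\section{Introduction}

This paper is about the conflict between two basic resources of first-order logic $\FO$, formula size and quantifier rank. Suppose that a finite model, or a property of finite models, has a short description and also has a description of low rank. We ask whether it must have one description that is reasonably good in both respects.

The question arises from the work of Jaakkola, Kuusisto and Vilander \cite{JKV}. They study the \emph{description complexity} $C(\MM)$, the least size of a sentence that determines $\MM$ up to isomorphism among the models of the same size. They also study a lossy version $C_d(\MM)$. Here the sentence must belong to the fragment $\FO_d$ of rank at most $d$, and it has to determine $\MM$ only up to equivalence in $\FO_d$. For a fixed unary vocabulary, their bounds give $C_d(\MM)\le 6d+O(1)$ and
\[
C_d(\MM)\le 2C(\MM)+O(1).
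\]
So a rank bound often saves a lot and never costs much. They propose general relational vocabularies as a topic for further work.

For general vocabularies, the standard rank-$d$ description of a model is its Hintikka sentence. For a model of size $n$, this sentence can have size about $n^d$, far more than it takes to list all the relations. One might expect this to be a defect of the construction. We show that it cannot be avoided, even for models that have a very short lossless description of rank $d+1$.

\subsection{Contributions}

Our main result consists of Theorems \ref{thm:upper} and \ref{thm:lower}. There are a fixed vocabulary of unary and binary symbols and a constant $c$ with the following property. Whenever $K\ge2$, $L\ge1$ and $d\ge L+\log^*K+c$, there is an explicit model $\MM$ of size at most $10dLK^3$ that is defined by a sentence of rank at most $d$ and satisfies
\[
C_{d+1}(\MM)=O(dL)\qquad\text{and}\qquad C_d(\MM)>K^L.
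\]
The two quantities measure descriptions of the same class of models. The lower bound holds even for the number of quantifiers.

Choosing $L=1$ gives a gap between $O(d)$ and a tower of height $d-O(1)$. No gap can exceed a tower of height $d+\log^*d+O(1)$. We also obtain sentences of size $O(d)$ in $\FO_{d+1}$ that can be rewritten in $\FO_d$ over finite models, but only at this tower size.

Choosing $L$ proportional to $d$ shows that the largest value of $C_d(\MM)$ over models of size $n$ is $n^{\Theta(d)}$ whenever $2\log^*n+2c\le d\le n^{1/2-\varepsilon}$. For $K=2$ we get models with $C_{d+1}(\MM)=O(n)$ and $C_d(\MM)\ge2^{\Omega(\sqrt n)}$.

Finally, we allow more than one extra quantifier, using two other constructions over fixed vocabularies of arity two. By Theorem \ref{thm:double}, there are models of size $n$ and ranks $d=\Theta(\log n)$ such that the $\FO_d$-equivalence class of the model needs size $n^{\Omega(\log n)}$ even with rank $(2-\varepsilon)d$. By Theorem \ref{thm:berry}, some models have no definition whose rank and size are both within an elementary function of their respective optima.

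\subsection{Related work, techniques and applications}

Pikhurko, Spencer and Verbitsky \cite{PSV} compare the least size and the least rank of a sentence defining a graph. They show that the former can be a tower in the latter; see also the survey \cite{PV}. Fagin et al.\ \cite{FLVW} separate rank from the number of quantifiers. In results of this kind, an object of low rank has no short description at any rank. The same applies to the counting lower bound for random structures in \cite{JKVstacs}. Our models do have short descriptions, so such arguments say nothing about them. We are not aware of an earlier superpolynomial trade-off between size and rank in $\FO$.

Trade-offs are known for other restrictions. Grohe and Schweikardt \cite{GS} show that four variables are exponentially more succinct than three on linear orders. With the number of variables bounded, Berkholz and Nordstr\"om \cite{BN} prove strong lower bounds on rank, and Vinall-Smeeth \cite{VS} on the number of quantifiers. Dawar et al.\ \cite{DGKS} show that several classical normal forms have a non-elementary cost. In proof complexity, a trade-off is called supercritical if restricting one resource pushes another above its unrestricted worst case \cite{Razborov,dRFJNP}. Our bound $n^{\Omega(d)}$ is supercritical in this sense.

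The main construction hides a labelled transition system in the cardinalities of sets of indistinguishable points. These cardinalities force a sentence of rank $d$ to spend one quantifier on each step of a path, so that it behaves like a modal formula. Forcing the order of moves by counting thresholds recalls the gadgets of Pezzoli \cite{Pezzoli}, and exponential lower bounds for modal descriptions were proved by Figueira and Gor\'in \cite{FG}. The short sentences use the linear counting formulas of \cite{JKV}. Our lower bounds are in the spirit of formula size games \cite{AI,HV}, but we argue directly on subformulas. The last construction is a version of Berry's paradox.

One consequence concerns query rewriting. A procedure that returns an equivalent sentence of minimum rank cannot have elementarily bounded output size, whatever its running time. The same holds if the minimum is only approximated within an elementary function.

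Section \ref{sec:prelim} fixes notation and proves two tools. Section \ref{sec:upper} constructs the models and their descriptions, and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:worst} derives the worst-case bounds. Section \ref{sec:robust} treats larger increases in rank, and Section \ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Vocabularies are finite and relational, and all models are finite. As in \cite{JKV}, the \textbf{size} of a formula counts its atomic formulas, conjunctions, disjunctions and quantifiers, while negations are free. Its \textbf{rank} is the nesting depth of its quantifiers. We write $(\fA,\bar a)\equiv_r(\fB,\bar b)$ if the two tuples satisfy the same formulas of rank at most $r$.

Let $\MM$ have size $n$. A sentence \textbf{defines} $\MM$ if its models of size $n$ are exactly the copies of $\MM$. The least size of such a sentence is $C(\MM)$, and the least rank is $D(\MM)$. The \textbf{$d$-description complexity} $C_d(\MM)$ is the least size of a sentence of rank at most $d$ whose models of size $n$ are exactly those that are $\equiv_d$-equivalent to $\MM$. If $d\ge D(\MM)$, this is the least size of a sentence of rank at most $d$ that defines $\MM$.

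A formula \textbf{separates} two tuples if it holds of exactly one of them. In lower bound proofs we read $\forall$ as $\neg\exists\neg$, and we rename variables so that nested quantifiers bind different variables. Neither step changes size or rank. Every formula is then a Boolean combination of atomic formulas and of its \textbf{outermost subformulas} $\exists y\,\psi$. If a formula separates two tuples that satisfy the same atomic formulas, then so does one of its outermost subformulas. On the side where that subformula is true, a value of $y$ satisfying $\psi$ is called a \textbf{witness}.

Let $\tw(0)=1$ and $\tw(h+1)=2^{\tw(h)}$, and let $\log^*K$ be the least $h$ with $K\le\tw(h)$. A function is \textbf{elementarily bounded} if it is bounded by a fixed number of iterated exponentials. Let $\NN_K$ be the model $(\{0,\dots,K-1\},<,\in)$, where $i\in a$ means that bit $i$ of $a$ is $1$. We then call $i$ a member of $a$. The following facts are standard.

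\begin{lemma}\label{lem:numbers}
\leavevmode
\begin{enumerate}
\item[(a)] There is a sentence $\nu$ of rank $4$ whose models are exactly the copies of the models $\NN_K$.
\item[(b)] If $a<K\le\tw(h)$, there is a formula $\delta_a(x)$ of rank at most $h+1$ that holds in $\NN_K$ of $a$ alone.
\item[(c)] For $h\ge1$ there is a sentence $\nu_h$ of rank $h+2$ and size $O(h)$ that holds in $\NN_K$ iff $K=\tw(h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) State that $<$ is a linear order, that the least point has no members, and that the successor $b$ of $a$ is its binary increment. The last condition means that for some $j$ we have $j\notin a$ and $j\in b$, every $i<j$ is in $a$ but not in $b$, and every $i>j$ is in both or in neither.

(b) Put
\[
\delta_a(x):=\forall y\Big(y\in x\to\bigvee_{i\in a}\delta_i(y)\Big)\land\bigwedge_{i\in a}\exists y\,(y\in x\land\delta_i(y)).
\]
The formula $\delta_0$ has rank $1$, and the members of a number below $\tw(h+1)$ are below $\tw(h)$.

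(c) State that there are $a_0,\dots,a_h$ such that $a_0$ is least, $a_h$ is greatest, and the members of $a_{j+1}$ are exactly the points up to and including $a_j$. This forces $a_j=\tw(j)-1$.
\end{proof}

Let $\fS$ be a model, called a \textbf{skeleton}, and give each point $z$ of $\fS$ a positive integer \textbf{weight} $\mu(z)$. The \textbf{blow-up} of $\fS$ replaces each $z$ by a set of $\mu(z)$ points, the \textbf{cloud} of $z$. These points are said to lie \textbf{over} $z$. A relation holds of points in the blow-up iff it holds of the skeleton points under them. The blow-up has one more binary relation $\approx$, which holds between points of the same cloud.

\begin{lemma}\label{lem:clouds}
Let $\fA$ and $\fB$ be blow-ups of $\fS$ with weights $\mu$ and $\mu'$, and let $g$ be an automorphism of $\fS$. Let $\bar a$ in $\fA$ and $\bar b$ in $\fB$ satisfy the same equalities, with $b_j$ over $g(z)$ whenever $a_j$ is over $z$. Suppose that for every $z$, either $\mu(z)=\mu'(g(z))$, or both weights are at least $r$ plus the number of entries of $\bar a$ over $z$. Then $(\fA,\bar a)\equiv_r(\fB,\bar b)$.
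\end{lemma}
\begin{proof}
We use induction on $r$. The tuples satisfy the same atomic formulas, which settles $r=0$. Let $r>0$, and suppose one tuple is extended by a point. If this point repeats an entry, repeat the corresponding entry of the other tuple. Otherwise the corresponding cloud on the other side has an unused point by the assumption on weights, and we choose such a point. The extended tuples satisfy the assumptions for $r-1$.
\end{proof}

\section{Upper bound formulas}\label{sec:upper}

We first recall the general bounds given by Hintikka sentences \cite{EF}. For graphs, the second one is proved in \cite{PSV,PV}.

\begin{proposition}\label{prop:hintikka}
Fix a vocabulary of arity at most two. Every model $\MM$ of size $n$ satisfies $C_d(\MM)=O(d^2(2n)^d)$ and $C_d(\MM)\le\tw(d+\log^*d+O(1))$.
\end{proposition}
\begin{proof}
The atomic type of a $d$-tuple is described by a formula of size $s_0=O(d^2)$. The $\equiv_{j+1}$-class of a tuple is described by $\bigwedge_\psi\exists y\,\psi\land\forall y\bigvee_\psi\psi$, where $\psi$ ranges over the descriptions of the $\equiv_j$-classes of its one-point extensions. If there are always at most $t$ such classes, the sizes satisfy $s_{j+1}\le2ts_j+3t$. Hence $s_d\le(2t)^d(s_0+3)$. We may take $t=n$. Alternatively, there are $2^{O(d^2)}$ atomic types, and each step at most exponentiates the number of classes. So we may also take $t=\tw(d+\log^*d+O(1))$.
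\end{proof}

We now construct our models. The vocabulary $\tau_0$ has unary symbols $\f{Mark}$, $\f{State}$, $\f{Edge}$ and binary symbols $\approx$, $<$, $\in$, $\f{Src}$, $\f{Lab}$, $\f{Tgt}$. Let $K\ge2$, $L\ge1$ and $d\ge L+4$. The skeleton has three sorts of points, indicated by the unary symbols.
\begin{itemize}
\item The \textbf{markers} form a copy of $\NN_K$.
\item The \textbf{states} form disjoint \textbf{layers} $U_0,\dots,U_{L+1}$, and $u<v$ holds iff $u$ is in an earlier layer than $v$. The states of $U_0$ are named $*,0$. For $1\le i\le L$, the states of $U_i$ are named $*,0,\dots,K-1$. The only state of $U_{L+1}$ is named $*$.
\item For each $1\le i\le L+1$, each $u\in U_{i-1}$, each marker $\ell$ and each $v\in U_i$, there are two \textbf{edges} with source $u$, label $\ell$ and target $v$. They form the \textbf{slot} $(u,\ell,v)$. The relations $\f{Src}$, $\f{Lab}$ and $\f{Tgt}$ link an edge to its source, label and target.
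\end{itemize}
The states of $U_0$ have \textbf{level} $0$, and the edges and slots with target in $U_i$ have level $i$. All other points have no level, and their weight is $1$. A point of level $i$ is either \textbf{large}, with weight $d-i$, or \textbf{small}, with weight $d-i-1$. The choice is as follows.
\begin{itemize}
\item In $U_0$, the state $*$ is large and the state $0$ is small.
\item A slot $(u,\ell,v)$ in which $u$ is named $\ell$ and $v$ is named $*$ has two small edges. Every other slot has one large and one small edge.
\end{itemize}
A slot without a large edge is \textbf{deficient}. Thus a state named $*$ is the source of no deficient slot, and every other state is the source of exactly one.

Let $\MM_{K,L,d}$ be the resulting blow-up. We apply words such as level, source and large also to the points of the clouds. There are at most $2(L+1)K(K+1)^2\le9LK^3$ edges, so the model has size at most $10dLK^3$. Its size is strictly increasing in $K$. For $m\ge d$, let $\MM^m_{K,L,d}$ be the variant in which the state $*$ of $U_0$ has weight $m$.

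\begin{theorem}\label{thm:upper}
There is a constant $c$ such that the following holds whenever $K\ge2$, $L\ge1$ and $d\ge L+\log^*K+c$.
\begin{enumerate}
\item[(a)] There is a sentence $\Phi$ of rank at most $d+1$ and size $O(dL)$ whose models are exactly the copies of $\MM^m_{K',L,d}$ for $K'\ge2$ and $m\ge d$.
\item[(b)] There is a sentence $\Phi'$ of rank at most $d$ whose models are exactly the copies of $\MM^m_{K,L,d}$ for $m\ge d$.
\item[(c)] For $\MM=\MM_{K,L,d}$ we have $D(\MM)\le d$ and $C(\MM)\le C_{d+1}(\MM)=O(dL)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with auxiliary formulas. Following \cite{JKV}, for $m\ge2$ we express that the cloud of $x$ has at least $m$ points by
\[
\forall x_1\dots\forall x_{m-2}\exists y\Big(y\approx x\land y\ne x\land\bigwedge_{j=1}^{m-2}y\ne x_j\Big).
\]
This formula has rank $m-1$ and size $O(m)$. Let $\f{large}_i(x)$ be the case $m=d-i$, which has rank $d-i-1$.

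The layer of a state is determined by the longest $<$-chain below it. Hence ``$x$ is in layer $i$'' and ``$x$ has level $i$'' can be expressed with size $O(L)$ and rank at most $L+3$. The \textbf{end} of an edge is its target, and the end of a state is the state itself. Let $\f{next}(x,y)$ say that $y$ is an edge whose source is the end of $x$. Let $\f{slot}(x,y)$ say that $x$ and $y$ are edges of the same slot. Both have rank $1$. For $x$ of level $i\ge1$, the formula
\[
\neg\exists z\,(\f{slot}(x,z)\land\f{large}_i(z))
\]
of rank $d-i$ says that the slot of $x$ is deficient.

Next we give two ways of saying that the end of $x$, a state of layer $i$, is named $*$. Let $\sigma_{L+1}(x)$ and $\sigma'_{L+1}(x)$ be $x=x$. For $0\le i\le L$, let
\begin{align*}
\sigma_i(x)&:=\forall y\big(\f{next}(x,y)\to\exists z\,(\f{slot}(y,z)\land\f{large}_{i+1}(z))\big),\\
\sigma'_i(x)&:=\bigwedge_{\ell<K}\exists y\big(\f{next}(x,y)\land\f{lab}_\ell(y)\land\f{large}_{i+1}(y)\land\sigma'_{i+1}(y)\big),
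\end{align*}
where $\f{lab}_\ell(y):=\exists z\,(\f{Lab}(y,z)\land\delta_\ell(z))$. The formula $\sigma_i$ has size $O(d)$ and rank $d-i$. If $c\ge4$, then $\f{lab}_\ell$ has rank at most $\log^*K+2\le d-L-2$. Downward induction then shows that $\sigma'_i$ has rank at most $d-i-1$.

Let $\Phi$ be the conjunction of the following statements.
\begin{enumerate}
\item[(A1)] The model is a blow-up of a skeleton of the form described above, with at least two markers, except that the number of layers and the sizes of the inner layers are arbitrary. Markers and states outside the first layer have weight $1$.
\item[(A2)] There are exactly $L+2$ layers.
\item[(A3)] For $0\le i\le L+1$, every cloud of level $i$ has at least $d-i-1$ points, and at most $d-i$ points if $i\ge1$. Some point of level $0$ satisfies $\f{large}_0$ and some does not.
\item[(A4)] Every slot has a small edge.
\item[(A5)] For $2\le i\le L+1$, every marker labels a deficient slot of level $i$. Two deficient slots of level $i$ have the same source iff they have the same label.
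\item[(A6)] There is a deficient slot of level $1$. Each such slot is labelled by the least marker, and some large edge has the same label and target but a different source.
\item[(A7)] For $1\le i\le L+1$, exactly one state of layer $i$ satisfies $\sigma_i$, and the edges of deficient slots of level $i$ satisfy $\sigma_i$.
\item[(A8)] A point of level $0$ satisfies $\f{large}_0$ iff it satisfies $\sigma_0$.
\end{enumerate}
Statement (A1) is a single sentence independent of $K$, $L$ and $d$. It says that $\approx$ is a congruence, and it describes the quotient using $\approx$ for equality and $\nu$ for the markers. Let $c\ge6$ be at least its rank. We obtain $\Phi'$ from $\Phi$ by replacing each $\sigma_i$ with $\sigma'_i$ and adding that the greatest marker satisfies $\delta_{K-1}$. The addition says that there are $K$ markers.

The sentence $\Phi$ has $O(L)$ conjuncts of size $O(d)$. We check the ranks. Tests for levels and layers occur under at most two quantifiers, and $L+5\le d$. Statement (A2) has rank at most $L+3$. Statement (A3) puts one quantifier over counting formulas of rank at most $d-1$. Statements (A4) and (A6) put two quantifiers over formulas $\f{large}_i$ with $i\ge1$. Statement (A5) puts two quantifiers over deficiency tests of rank at most $d-2$. So (A1)--(A6) have rank at most $d$. In (A7), the formula $\sigma_i$ with $i\ge1$ occurs under at most two quantifiers, and the deficiency test under one. In (A8), the formulas $\sigma_0$ and $\f{large}_0$ occur under one quantifier. These two statements therefore have rank at most $d+1$ in $\Phi$ and at most $d$ in $\Phi'$.

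The models listed in (a) and (b) satisfy the respective sentences. Conversely, take a model of $\Phi$ or $\Phi'$. We name its states from the last layer backwards, starting with the name $*$ for the state of layer $L+1$. Suppose that layer $i\ge1$ has been named, and that $\sigma_i$ (respectively $\sigma'_i$) holds of a point with end in layer $i$ iff that end is $*$. By (A7), all deficient slots of level $i$ have target $*$. Hence $\sigma_{i-1}$ (respectively $\sigma'_{i-1}$) holds of a point with end $u$ in layer $i-1$ iff $u$ is the source of no deficient slot.

If $i\ge2$, then by (A5) each marker $\ell$ labels exactly one deficient slot of level $i$, and these slots have distinct sources. Name each source by the corresponding $\ell$. By (A7), exactly one state of layer $i-1$ remains, and we name it $*$. If $i=1$, then layer $0$ has two states, so by (A6) there is exactly one deficient slot of level $1$. Its label is $0$. Name its source $0$ and the other state $*$.

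The deficient slots are now as in the construction. By (A3) and (A4), so are the weights of the edges. By (A3) and (A8), the state $0$ of layer $0$ has weight $d-1$, and the state $*$ has some weight $m\ge d$. This proves (a) and (b).

For (c), the size of a model of $\Phi'$ determines $m$, so $\Phi'$ defines $\MM$. Now add to $\Phi$ the statement that no cloud has $d+1$ points, which has rank $d+1$ and size $O(d)$. This forces $m=d$, and the size of the model then determines $K'$. So the resulting sentence also defines $\MM$.
\end{proof}

\section{Lower bounds via outermost subformulas}\label{sec:lower}

Fix $K\ge2$, $L\ge1$ and $d\ge L+4$. Let $\MM=\MM_{K,L,d}$, and let $\MM'$ be obtained by exchanging the weights of the two states of $U_0$. The two models have the same size. We show that a sentence of rank $d$ separating them must branch in the same way as $\sigma'_0$.

The idea is as follows. Recognizing that a cloud of level $i$ is large takes $d-i$ nested quantifiers inside that cloud. To separate the models, the first quantifier must therefore be spent on level $0$. To find out which state it has reached, the second must be spent on level $1$, and so on. No quantifier is left over to range over the labels, or to hold a slot fixed while its two edges are examined.

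Throughout, $\fC$ and $\fC'$ range over $\{\MM,\MM'\}$. An \textbf{$i$-prefix} is a tuple $\bar a=(a_0,\dots,a_i)$ in which $a_j$ has level $j$. Its \textbf{end} is the end of $a_i$, a state of $U_i$. Two $i$-prefixes $(\fC,\bar a)$ and $(\fC',\bar a')$ are \textbf{alike} in the following cases:
\begin{itemize}
\item $i=0$, and the clouds of $a_0$ and $a'_0$ have the same size;
\item $i\ge1$, $\fC=\fC'$, $a_j=a'_j$ for $j<i$, and $a_i$ and $a'_i$ are large and have the same source and label.
\end{itemize}
The \textbf{kind} of a point $b$ of level $i+1$ over an $i$-prefix $\bar a$ is a quadruple. Its first entry is \emph{own} if the source of $b$ is the end of $\bar a$, and \emph{other} if not. The remaining entries are the label of $b$, its target, and whether it is large or small.

\begin{lemma}\label{lem:alike}
Let $0\le i\le L$, let $(\fC,\bar a)$ and $(\fC',\bar a')$ be alike $i$-prefixes, and let $r=d-i-2$.
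\begin{enumerate}
\item[(a)] If $b$ does not have level $i+1$, then $(\fC,\bar a,b)\equiv_r(\fC',\bar a',b')$ for some $b'$.
\item[(b)] If $b$ and $b'$ have level $i+1$ and the same kind over $\bar a$ and $\bar a'$ respectively, then $(\fC,\bar a,b)\equiv_r(\fC',\bar a',b')$.
\end{enumerate}
In particular, the prefixes satisfy the same atomic formulas.
\end{lemma}
\begin{proof}
Every permutation of $U_i$ extends to an automorphism of the skeleton that moves only states of $U_i$ and edges of levels $i$ and $i+1$. For each slot of these levels, we may choose either bijection onto the image slot.

Choose a permutation taking the end of $\bar a$ to the end of $\bar a'$. In (b), let it also take the source of $b$ to the source of $b'$. This is possible because the first entries of the kinds agree. Extend it to an automorphism $g$ that takes the skeleton point under $a_i$ to the one under $a'_i$, and in (b) the point under $b$ to the one under $b'$. The points under $a_0,\dots,a_{i-1}$ are fixed. In (a), choose $b'$ over the image of the point under $b$ so that equalities are preserved. This is possible because the clouds of $a_j$ and $a'_j$ have the same size for each $j$.

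We check the weight condition of Lemma \ref{lem:clouds} at each skeleton point $z$.
\begin{itemize}
\item If $z$ has no level, both weights are $1$.
\item If $z$ has level greater than $i+1$, then $g(z)=z$ and the weights agree.
\item Let $z$ have level $i+1$. If $b$ is over $z$, the weights agree because the kinds do. Otherwise no entry is over $z$, and both weights are at least $d-i-2=r$.
\item Let $z$ have level $j\le i$. If $a_j$ is over $z$, the weights agree. Otherwise at most one entry is over $z$, and both weights are at least $d-j-1\ge r+1$. \qedhere
\end{itemize}
\end{proof}

Let $1\le i\le L+1$. A formula $\chi(x_0,\dots,x_i)$ of rank at most $d-i-1$ is \textbf{$i$-critical} if there are an $(i-1)$-prefix $(\fC,\bar a)$ and large points $b_v$ of level $i$, one for each $v\in U_i$, with the following properties. The points $b_v$ have a common source and a common label, the target of $b_v$ is $v$, and
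\[
\fC\vDash\chi(\bar a,b_v)\quad\text{iff}\quad v=*.
\]

\begin{lemma}\label{lem:step}
Let $0\le i\le L$, and let $(\fC,\bar a)$ and $(\fC',\bar a')$ be alike $i$-prefixes. Let $\exists y\,\psi$ have rank at most $d-i-1$, and suppose it is true of the first prefix and false of the second. Then $\psi$ is $(i+1)$-critical. If $i\ge1$, then the end of $\bar a'$ is not $*$, and $\exists y\,\psi$ is true of every alike prefix whose end differs from that of $\bar a'$.
\end{lemma}
\begin{proof}
Let $b$ be a witness. By Lemma \ref{lem:alike}, the point $b$ has level $i+1$, and its kind does not occur over $\bar a'$. Every slot has a small edge, and the only deficient slots have the form $(\ell,\ell,*)$. Moreover, $U_i$ has at least three states when $i\ge1$. So there are only two ways in which a kind can be missing over $\bar a'$:
\begin{enumerate}
\item[(1)] the end of $\bar a'$ is a number $\ell$, and the kind is $(\text{own},\ell,*,\text{large})$;
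\item[(2)] $i=0$, the end of $\bar a'$ is $*$, and the kind is $(\text{other},0,*,\text{large})$.
\end{enumerate}
In both cases $b$ is large and has target $*$. Put $b_*=b$. For each $v\ne*$ in $U_{i+1}$, choose a large point $b_v$ with target $v$ and with the source and label of $b$. The kind of $b_v$ does occur over $\bar a'$. Hence $\psi(\bar a,b_v)$ is false by Lemma \ref{lem:alike}(b), and $\psi$ is $(i+1)$-critical.

If $i\ge1$, we are in case (1). The kind of $b$ then occurs over every $i$-prefix whose end is not $\ell$. Lemma \ref{lem:alike}(b) gives the last claim.
\end{proof}

Write $q(\chi)$ for the number of quantifiers in $\chi$.

\begin{lemma}\label{lem:count}
If $\chi$ is $i$-critical, then $1+q(\chi)\ge K^{L+1-i}$.
\end{lemma}
\begin{proof}
We use downward induction on $i$. The case $i=L+1$ is trivial. Let $i\le L$, and take $\bar a$ and the points $b_v$ from the definition. The $i$-prefixes $(\bar a,b_v)$ are pairwise alike. For each $\ell<K$, the formula $\chi$ separates $(\bar a,b_*)$ from $(\bar a,b_\ell)$. Hence so does some outermost subformula $\exists y\,\psi_\ell$.

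By Lemma \ref{lem:step}, this subformula is false of $(\bar a,b_\ell)$ and true of $(\bar a,b_v)$ for all $v\ne\ell$. The $K$ subformulas are therefore distinct. By the same lemma, each $\psi_\ell$ is $(i+1)$-critical. Thus
\[
q(\chi)\ge\sum_{\ell<K}(1+q(\psi_\ell))\ge K\cdot K^{L-i}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $K\ge2$, $L\ge1$ and $d\ge L+4$. Every sentence of rank at most $d$ that separates $\MM$ and $\MM'$ has more than $K^L$ quantifiers. If $d\ge L+\log^*K+c$, then $C_d(\MM)>K^L$.
\end{theorem}
\begin{proof}
Such a sentence has an outermost subformula $\exists x_0\,\chi$ that is true in one model $\fC$ and false in the other model $\fC'$. Let $a_0$ be a witness. The two models differ only in the weights of level $0$, which are at least $d-1$. If $a_0$ did not have level $0$, then Lemma \ref{lem:clouds}, with the identity automorphism and $r=d-1$, would give a witness in $\fC'$. So $a_0$ has level $0$.

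Choose $a'_0$ of level $0$ in $\fC'$ with a cloud of the same size. The $0$-prefixes $a_0$ and $a'_0$ are alike, and $\chi$ separates them. Hence so does an outermost subformula $\exists x_1\psi$ of $\chi$. By Lemma \ref{lem:step}, the formula $\psi$ is $1$-critical. By Lemma \ref{lem:count}, the sentence has at least $2+q(\psi)>K^L$ quantifiers.

If $d\ge L+\log^*K+c$, the version of (A8) in $\Phi'$ has rank at most $d$ and separates the two models. So $\MM\not\equiv_d\MM'$, and every sentence that defines the $\equiv_d$-class of $\MM$ separates them too.
\end{proof}

\section{Worst-case description complexity}\label{sec:worst}

We now choose the parameters. The vocabulary is $\tau_0$, and $c$ is the constant from Theorem \ref{thm:upper}.

\begin{corollary}\label{cor:tower}
Let $d\ge c+2$.
\begin{enumerate}
\item[(a)] There is a model $\MM$ with $D(\MM)\le d$, $C_{d+1}(\MM)=O(d)$ and $C_d(\MM)>\tw(d-c-1)$.
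\item[(b)] There is a sentence of $\FO_{d+1}$ of size $O(d)$ that is equivalent on finite models to a sentence of $\FO_d$, but to no such sentence of size at most $\tw(d-c-1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $L=1$, $h=d-c-1$ and $K=\tw(h)$. Part (a) follows from Theorems \ref{thm:upper} and \ref{thm:lower}. For (b), take the conjunction of $\Phi$ with $\nu_h$ relativized to the markers. It is equivalent to $\Phi'$, and it separates $\MM$ and $\MM'$.
\end{proof}

By Proposition \ref{prop:hintikka}, the height of the tower in (a) is optimal up to an additive term $\log^*d+O(1)$. The same holds in (b), since a sentence of $\FO_d$ is equivalent to a disjunction of at most $\tw(d+\log^*d+O(1))$ Hintikka sentences. The other bound of the proposition is tight up to the constant in the exponent.

\begin{corollary}\label{cor:hintikka}
Fix $\varepsilon>0$. For all sufficiently large $n$ and all $d$ with $2\log^*n+2c\le d\le n^{1/2-\varepsilon}$, some model $\MM$ of size $n$ has $C_d(\MM)\ge n^{\varepsilon d/6}$. Hence, in this range, the maximum of $C_d$ over models of size $n$ is $n^{\Theta(d)}$.
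\end{corollary}
\begin{proof}
Let $L=\lfloor d/2\rfloor\ge d/3$ and $K=\lfloor(n/(5d^2))^{1/3}\rfloor$. For large $n$ we have $K\ge n^{\varepsilon/2}$. Also $d\ge L+\log^*K+c$ and $10dLK^3\le n$. Add isolated points of weight $1$ to the skeleton until $\MM$ and $\MM'$ have size $n$. The new points have no level, so the proofs of Section \ref{sec:lower} apply unchanged. The version of (A8) in $\Phi'$ still separates the two models. Thus $C_d(\MM)>K^L\ge n^{\varepsilon d/6}$.
\end{proof}

Some lower bound on $d$ of order $\log^*n$ is necessary here, again by Proposition \ref{prop:hintikka}. At the other end of the range we obtain the following.

\begin{corollary}\label{cor:exp}
For every $d\ge c+2$ there is a model $\MM$ of size $n=\Theta(d^2)$ with $D(\MM)\le d$, $C_{d+1}(\MM)=O(n)$ and $C_d(\MM)\ge2^{\Omega(\sqrt n)}$.
\end{corollary}
\begin{proof}
Take $K=2$ and $L=d-c-1$. The size of $\MM_{K,L,d}$ lies between $\sum_{i=0}^L(d-i)$ and $80d^2$.
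\end{proof}

This has a consequence for the link to entropy. The Boltzmann entropy $H_B^d(\MM)$ is the logarithm of the number of models on the domain of $\MM$ that are $\equiv_d$-equivalent to it. For unary vocabularies, low entropy implies low $d$-description complexity \cite{JKV}. The models of Corollary \ref{cor:exp} have $H_B^d(\MM)=H_B^{d+1}(\MM)\le\log n!$. So over $\tau_0$, no polynomial in the entropy and the model size bounds $C_d$.

\section{Larger increases in rank}\label{sec:robust}

In the examples so far, one extra quantifier removes the whole cost. We now show that the cost can also persist over a wide range of ranks. In the first result it decreases gradually until the rank has doubled.

\begin{theorem}\label{thm:double}
There is a fixed vocabulary of arity two for which the following holds. Let $L\ge5$ and $K\ge4^L$. There are models $\fA$ and $\fB$ of the same size $n$, with $K\le n\le K^5$, such that
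\begin{enumerate}
\item[(a)] a sentence of rank at most $d=L+\log^*K+3$ separates them,
\item[(b)] a sentence of rank $2L+1$ and size $O(L)$ separates them, and
\item[(c)] every separating sentence of rank $r\le2L$ has size at least $(K/2)^{2L-2-r}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a copy of $\NN_K$ as the markers. A \textbf{type} consists of a level in $\{0,\dots,L\}$, a label in $\{0,\dots,K-1\}$ and a status in $\{*,0,\dots,K-1\}$. Add $K^2$ \textbf{nodes} of each type, so that $n\le K^5$. The relation $\f{Lab}$ links each node to its label. A unary relation $P$ holds of the nodes of level $L$ and status $*$.

A pair $(x,y)$ of nodes is \textbf{allowed} if the level of $y$ exceeds that of $x$ by one, except when $y$ has status $*$ and the label of $y$ equals the status of $x$. We choose a set $E$ of allowed pairs, called arcs, with the following extension property. Given a type and at most $2L$ nodes, every allowed pattern of arcs between these nodes and a further node of that type is realized by some further node.

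Such a set exists. Include each allowed pair independently with probability $1/2$. For a given requirement, each of at least $K^2-2L$ candidates succeeds independently with probability at least $4^{-L}\ge1/K$. So the requirement fails with probability at most $e^{-K/2}$. The number of requirements is at most $(3n)^{2L+1}\le(3K^5)^{\log_2K+1}$, which is less than $e^{K/2}$ for $K\ge4^5$.

Choose two nodes of level $0$ and label $0$, one of status $*$ and one of status $0$. The model $\fA$ marks the first by a unary relation $\f{Root}$, and $\fB$ marks the second.

Let $\theta_L(x)$ and $\theta'_L(x)$ be $P(x)$. For $i<L$, let
\begin{align*}
\theta_i(x)&:=\forall z\big(\f{Mark}(z)\to\exists y\,(E(x,y)\land\f{Lab}(y,z)\land\theta_{i+1}(y))\big),\\
\theta'_i(x)&:=\bigwedge_{\ell<K}\exists y\,\big(E(x,y)\land\f{lab}_\ell(y)\land\theta'_{i+1}(y)\big).
\end{align*}
By the extension property and downward induction, each of these holds of a node of level $i$ iff its status is $*$. Applying $\theta'_0$ and $\theta_0$ to the root proves (a) and (b).

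For (c), we work in the model without $\f{Root}$. Consider two tuples that satisfy the same atomic formulas, and whose corresponding entries are either the same marker or nodes with the same level and label. A \textbf{mismatch} is a position where the statuses differ. For $m\ge0$, the tuples are \textbf{$m$-matched} if all mismatches have level less than $L-m$.

Put $B=K/2$. An \textbf{$m$-fan} consists of a tuple $\bar p$ and of tuples $\bar q_u$ for at least $B$ numbers $u<K$, subject to two conditions. Each pair $\bar p,\bar q_u$ is $m$-matched. Its last position is its only mismatch of level $L-m-1$, with status $*$ in $\bar p$ and status $u$ in $\bar q_u$. A formula separates the fan if it separates each of these pairs.

Let $m\ge1$, and let $\bar a,\bar b$ be $m$-matched tuples of length at most $2L$. Call a point $a$ \textbf{cheap} if $\bar aa$ and $\bar bb$ are $m$-matched for some $b$. The same terminology applies with the two tuples exchanged. We claim:
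\begin{itemize}
\item[($\dagger$)] If $a$ is not cheap, then its label equals the status of $b_j$ for a mismatch $j$ of level $L-m-1$. Moreover, $\bar aa$ forms an $(m-1)$-fan with extensions of $\bar b$.
\end{itemize}
Markers and entries of $\bar a$ are cheap, so let $a$ be a new node. We try to answer with a new node of the same type whose arcs to and from $\bar b$ copy those of $a$ to and from $\bar a$. If this pattern is allowed, then $a$ is cheap. Otherwise $a$ is joined to some $a_j$ for which the copied arc is not allowed. Then $j$ is a mismatch, so $a$ has level at most $L-m<L$.

Now let $u<K$ be a number that is not the label of any entry. There are at least $K-2L\ge B$ such numbers. The pattern is allowed for status $u$, so we obtain an answer of status $u$ with the level and label of $a$. If $a$ has level less than $L-m$, this shows that $a$ is cheap. Otherwise $a$ has level $L-m$, and the arc goes from $a_j$ to $a$. As its copy is not allowed, $a$ has status $*$ and its label is the status of $b_j$. The answers for the different $u$ give the fan. This proves ($\dagger$).

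We prove two statements by induction on $\rho$. They concern formulas $\chi$ of rank at most $\rho$ and tuples of length at most $2L+1-\rho$.
\begin{enumerate}
\item[(i)] If $\chi$ separates an $m$-matched pair, its size is at least $B^{2m-\rho}$.
\item[(ii)] If $\chi$ separates an $m$-fan, its size is at least $B^{2m-\rho+1}$.
\end{enumerate}
For $\rho=0$ no formula separates a matched pair. For $\rho\ge1$ and $m=0$ the bounds are at most $1$. So let $\rho,m\ge1$. Suppose an outermost subformula $\exists y\,\psi$ separates an $m$-matched pair. If it has a cheap witness, then $\psi$ separates an $m$-matched pair and has size at least $B^{2m-\rho+1}$. Otherwise $\psi$ separates an $(m-1)$-fan by ($\dagger$), and it has size at least $B^{2m-\rho}$. This proves (i).

For (ii), choose for each $u$ an outermost subformula $\exists y\,\psi_u$ separating $\bar p$ and $\bar q_u$. If one of them has a cheap witness, we are done. Otherwise ($\dagger$) applies to all witnesses. The only mismatch of level $L-m-1$ has statuses $*$ and $u$, and $*$ is not a label. So $\exists y\,\psi_u$ is true of $\bar p$, and all its witnesses there have label $u$. The chosen subformulas are therefore distinct, and their total size is at least $B\cdot B^{2m-\rho}$. This proves (ii).

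Finally, take a sentence of rank $r\le2L$ separating $\fA$ and $\fB$. Replace each $\f{Root}(y)$ by $y=x_0$, where $x_0$ is a new variable. The result separates the two roots, which are $(L-1)$-matched. Now (i) gives (c).
\end{proof}

For $K=4^L$ we have $d=(1+o(1))L=\Theta(\log n)$. So for fixed $\varepsilon>0$, every sentence of rank at most $(2-\varepsilon)d$ that defines the $\equiv_d$-class of $\fA$ has size $n^{\Omega(\log n)}$.

If we compare with the shortest definition instead of the model size, the cost can persist much longer. The model in the next proof marks the least number that has no short definition of rank $r$. A truth definition for such formulas then describes this number briefly at a higher rank.

\begin{theorem}\label{thm:berry}
Let $11\le d\le r\le\tw(d-8)$. There is a model $\MM$ over $\{<,\in,P\}$, with $P$ unary, such that $D(\MM)\le d$ and $C_r(\MM)>\tw(d-8)$, while a sentence of rank $O(r)$ and size $O(r^5)$ defines $\MM$. Both upper bounds are attained by sentences that determine $\MM$ up to isomorphism among all finite models.
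\end{theorem}
\begin{proof}
Let $h=d-7$ and $n=\tw(h+5)$. We work in $\NN_n$ and identify each number with the set of its members. Write $N_j=\{0,\dots,\tw(j)-1\}$, so that $N_{j+1}$ is the power set of $N_j$. The domain is $N_{h+5}$. Each of $N_h,\dots,N_{h+4}$ is defined by a fixed formula, because $N_j$ consists of the members of the elements of $N_{j+1}$. For $w\subseteq N_h$ and $t\in N_h$, the pair $(w,t)=\{\{w\},\{w,t\}\}$ belongs to $N_{h+3}$. So every set of such pairs belongs to $N_{h+4}$.

Let $\alpha_0,\dots,\alpha_{m-1}$ list the atomic formulas over $=,<,\in$ in the variables $x_0,\dots,x_r$, where $m=3(r+1)^2$. Since $r\le\tw(h-1)$ and $\tw(h-1)\ge16$, we have
\[
\tw(h)-m\ge\tw(h-1)=\tw(d-8).
\]
For $F\in N_{h+4}$, put $F[w]=\{t\in N_h\mid t\ge m\text{ and }(w,t)\in F\}$. For $\bar a=(a_0,\dots,a_j)$ with $j\le r$, define $\val_F(\bar a)\subseteq N_h$ by downward recursion on $j$. Its members below $m$ are the indices of the atomic formulas in $x_0,\dots,x_j$ that hold of $\bar a$. Its other members form the set $\bigcup_bF[\val_F(\bar a,b)]$ if $j<r$, and there are none if $j=r$.

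Say that $F$ \textbf{singles out} $a$ if $\val_F(a)\ne\val_F(b)$ for all $b\ne a$. Each $F$ singles out at most $\tw(h+1)$ points, and $\tw(h+4)\cdot\tw(h+1)<n$. So there is a least point $p$ that no $F$ singles out. Let $\MM$ be $\NN_n$ with $P=\{p\}$. The sentence
\[
\nu\land\nu_{h+5}\land\forall x\,(P(x)\leftrightarrow\delta_p(x))
\]
determines $\MM$ and has rank at most $h+7=d$.

Suppose that a sentence of rank at most $r$ and size at most $\tw(d-8)$ defines $\MM$. Replace each $P(y)$ by $y=x_0$, where $x_0$ is a new variable. Since $\NN_n$ has no nontrivial automorphism, the resulting formula $\chi(x_0)$ holds of $p$ alone. Rename variables so that the quantifiers at depth $j\ge1$ bind $x_j$. Give the occurrences of quantified subformulas distinct indices in $N_h$ that are at least $m$.

If $t$ is the index of $\exists x_j\psi$, then $\psi$ is a Boolean combination of atomic and outermost subformulas, all of which have indices. Put $(w,t)$ in $F$ iff this combination is true when exactly the formulas with indices in $w$ are taken to be true. Downward induction on $j$ shows that $t\in\val_F(a_0,\dots,a_{j-1})$ iff $\exists x_j\psi$ holds of this tuple. Hence $\val_F(a)$ determines whether $\chi(a)$ holds. So $F$ singles out $p$, a contradiction.

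It remains to define $p$ briefly. We construct formulas $V_j(F,x_0,\dots,x_j,v)$ expressing $v=\val_F(x_0,\dots,x_j)$. By repeatedly halving distances in the order, each number up to $m$ can be defined with size $O(m)$ and rank $O(\log m)$. So there is a formula $A_j$ of size $O(m^2)$ and rank $O(\log m)$ saying that $v\subseteq N_h$ and that $v$ has the correct members below $m$. Let $V_r$ say that $A_r$ holds and that $v$ has no other members. For $j<r$, let $V_j$ be
\begin{align*}
A_j\land{}&\forall t\,\forall y\,\exists y'\,\forall x_{j+1}\Big((x_{j+1}=y\lor x_{j+1}=y')\to{}\\
&\quad\exists w\,\big(V_{j+1}(F,x_0,\dots,x_{j+1},w)\land F[w]\subseteq v\\
&\qquad\quad\land((x_{j+1}=y'\land t\in v\land t\ge m)\to t\in F[w])\big)\Big).
\end{align*}
This uses the usual device for merging two occurrences of a formula into one \cite{FR}. It says that every set $F[\val_F(\bar x,y)]$ is contained in $v$, and that every member $t\ge m$ of $v$ lies in one of these sets. Thus $V_j$ is correct. As $V_{j+1}$ occurs in it only once, $V_0$ has size $O(rm^2)=O(r^5)$ and rank $O(r)$. A constant number of copies of $V_0$ suffice to say that $x$ is the least point singled out by no $F$. Using this formula in place of $\delta_p$ gives the required sentence.
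\end{proof}

\begin{corollary}
There is no elementarily bounded function $f$ such that every model $\MM$ over $\{<,\in,P\}$ is defined by a sentence of rank at most $f(D(\MM))$ and size at most $f(C(\MM))$.
\end{corollary}
\begin{proof}
We may assume that $f$ is increasing. Apply Theorem \ref{thm:berry} with $r=\tw(\lfloor d/2\rfloor)$. For large $d$ we have $f(D(\MM))\le r$ and $f(C(\MM))<\tw(d-8)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For unary models, a rank bound is a safe way to compress. Once binary relations are present, it can make a description non-elementarily longer than the shortest lossless one, or superpolynomially longer than the data. Both effects occur between consecutive ranks, and their magnitude comes close to the limits set by Hintikka sentences.

Several questions remain. We have not determined the constant in the exponent of $n^{\Theta(d)}$. The maximum of $C_d(\MM)$ over all $d$ and all $\tau_0$-models of size $n$ lies between $2^{\Omega(\sqrt n)}$ and $2^{O(n\log n)}$. Our constructions use several relation symbols, and we have not proved the one-quantifier gap for simple graphs. Finally, Theorem \ref{thm:double} leaves open whether every $\equiv_d$-class of models of size $n$ can be defined with rank $O(d)$ and size polynomial in $n$.

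\begin{thebibliography}{99}

\bibitem{AI} M. Adler and N. Immerman. An $n!$ lower bound on formula size. \emph{ACM Transactions on Computational Logic}, 4(3), 2003.

\bibitem{BN} C. Berkholz and J. Nordstr\"om. Near-optimal lower bounds on quantifier depth and Weisfeiler--Leman refinement steps. In \emph{LICS}, 2016. arXiv:1608.08704.

\bibitem{DGKS} A. Dawar, M. Grohe, S. Kreutzer and N. Schweikardt. Model theory makes formulas large. In \emph{ICALP}, 2007.

\bibitem{dRFJNP} S. F. de Rezende, N. Fleming, D. A. Janett, J. Nordstr\"om and S. Pang. Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler--Leman. arXiv:2411.14267, 2024.

\bibitem{EF} H.-D. Ebbinghaus and J. Flum. \emph{Finite Model Theory}. Springer, 1995.

\bibitem{FLVW} R. Fagin, J. Lenchner, N. Vyas and R. Williams. On the number of quantifiers as a complexity measure. In \emph{MFCS}, 2022. arXiv:2207.00104.

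\bibitem{FR} J. Ferrante and C. W. Rackoff. \emph{The Computational Complexity of Logical Theories}. Lecture Notes in Mathematics 718, Springer, 1979.

\bibitem{FG} S. Figueira and D. Gor\'in. On the size of shortest modal descriptions. In \emph{Advances in Modal Logic 8}, 2010.

\bibitem{GS} M. Grohe and N. Schweikardt. The succinctness of first-order logic on linear orders. \emph{Logical Methods in Computer Science}, 1(1), 2005.

\bibitem{HV} L. Hella and J. V\"a\"an\"anen. The size of a formula as a measure of complexity. In \emph{Logic Without Borders}, De Gruyter, 2015. arXiv:1208.4803.

\bibitem{JKVstacs} R. Jaakkola, A. Kuusisto and M. Vilander. Relating description complexity to entropy. In \emph{STACS}, 2023. arXiv:2209.12564.

\bibitem{JKV} R. Jaakkola, A. Kuusisto and M. Vilander. Description complexity of unary structures in first-order logic with links to entropy. arXiv:2406.02108, 2024.

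\bibitem{Pezzoli} E. Pezzoli. Computational complexity of Ehrenfeucht--Fra\"iss\'e games on finite structures. In \emph{CSL}, 1998.

\bibitem{PSV} O. Pikhurko, J. Spencer and O. Verbitsky. Succinct definitions in the first order theory of graphs. \emph{Annals of Pure and Applied Logic}, 139, 2006. arXiv:math/0401307.

\bibitem{PV} O. Pikhurko and O. Verbitsky. Logical complexity of graphs: a survey. In \emph{Model Theoretic Methods in Finite Combinatorics}, Contemporary Mathematics 558, AMS, 2011. arXiv:1003.4865.

\bibitem{Razborov} A. Razborov. A new kind of tradeoffs in propositional proof complexity. \emph{Journal of the ACM}, 63(2), 2016.

\bibitem{VS} H. Vinall-Smeeth. From quantifier depth to quantifier number: separating structures with $k$ variables. In \emph{LICS}, 2024. arXiv:2311.15885.

\end{thebibliography}

\end{document}
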